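# How Much Can a Change of Coordinates Speed Up k-d Trees for Nonholonomic Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varricchio, Paden, Yershov and Frazzoli found that a sub-Riemannian nearest-neighbor ball meets about $N^p$ buckets of a classic k-d tree on $N$ points, with $p=1/6$ for the Reeds-Shepp vehicle. We keep this tree and this measure of cost, and optimize the $k$ numbers, or *key*, under which each configuration is stored. Consider an equiregular nonholonomic system of dimension $k$ and Hausdorff dimension $W$, with uniform data and uniform queries away from the boundary. Among continuous key maps whose key density is bounded above and below, and which may depend on $N$, the best exponent is exactly $1/k-1/W$. This number is positive and at most $p/2$. In dimension three it is attained by a single volume-preserving homeomorphism, independent of $N$. For the Reeds-Shepp vehicle, a volume-preserving change of coordinates can therefore lower the exponent from $1/6$ to $1/12$, and no further.

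## 1 Introduction

Sampling-based motion planners repeatedly look for the stored configurations closest to a new one, and often use k-d trees [2] to do so. For a nonholonomic system the appropriate distance is sub-Riemannian. Its small balls are flat, while the cells of a classic k-d tree are roughly cubical. Varricchio et al. [15] quantified this mismatch by the exponent

$$p=\sum_{w_i\le W/k}\Big(\frac1k-\frac{w_i}{W}\Big),\qquad W=\sum_i w_i,$$

where $w_1,\dots,w_k$ are the weights of the system. They proposed to repair it by changing the splitting rule.

One could instead leave the tree alone and change the coordinates. A fixed smooth change does not help, since it is nearly linear on small balls. A change that oscillates at fine scales might fold flat balls into round ones. This raises the question of how much of $p$ is forced by the system.

Existing analyses of k-d trees take the coordinates as given. They include the logarithmic estimate of Friedman et al. [5], the bounds of Bazzani and Dasgupta [1] for median splits, and the polynomial bounds of Chanzy et al. [4] for random splits. Other data structures achieve logarithmic search on data of bounded growth [9], and our lower bound does not apply to them.

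The closest geometric question is Gromov's Hölder equivalence problem [6], which concerns the worst-case distortion of a chart of a sub-Riemannian space. Wenger and Young [16] showed that multiscale maps into such spaces can be far more efficient than smooth ones. Our problem concerns an average covering number, under a constraint on volume.

We prove three results about the exponent
$$p_*=\frac1k-\frac1W .$$

1. No continuous key map with density bounded above and below has an exponent smaller than $p_*$ (Theorem 1).
2. For every equiregular nonholonomic system, $p_*$ is attained by such maps. These depend on $N$ and need not be injective (Theorem 2).
3. In dimension three, $p_*=1/12$ is attained by one volume-preserving homeomorphism (Theorem 3).

Each direction of weight one contributes $p_*$ to $p$. The exponent is therefore divided by at least the rank of the distribution, which is at least two.

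Section 2 fixes the geometric setting, and Section 3 reduces query cost to a covering number. Section 4 proves the lower bounds. Sections 5 and 6 give the two constructions.

## 2 Geometric Setting

Let $\mathcal M$ be a connected $k$-dimensional manifold with a smooth bracket-generating distribution and a sub-Riemannian distance $d$. We assume that the system is *equiregular*, meaning that its weights are the same at every point, and *nonholonomic*, meaning that $W>k$.

Let $\Omega=[0,1]^k$ be a cube in a smooth chart, and let $\Omega_0$ be a fixed closed cube in its interior. For $q\in\Omega$ and small $\varepsilon$, the closed ball $\mathcal B(q,\varepsilon)$ is compact and connected, and [14]

$$\operatorname{vol}\mathcal B(q,\varepsilon)\asymp\varepsilon^W. \tag{1}$$

Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may change from line to line. They may depend on the system, on $\Omega$ and $\Omega_0$, and on the numbers $m$ and $A$ below, but never on $N$.

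*Example (Reeds-Shepp vehicle).* The distribution on $SE(2)$ is the kernel of $-\sin x_3\,dx_1+\cos x_3\,dx_2$. Its weights are $(1,1,2)$, so $W=4$, $p=1/6$ and $p_*=1/12$.

## 3 The k-d Tree on Continuous Keys

### 3.1 Keys and query cost

The database consists of $N$ independent uniform points of $\Omega$. The query $q$ is independent of them and uniform in $\Omega_0$. For a fixed $m$, let $d_m$ be the distance from $q$ to its $m$-th nearest data point.

**Key map.** A continuous map $\varphi:\Omega\to[0,1]^k$ is *$A$-regular* if the image of a uniform point has a density between $1/A$ and $A$ on $[0,1]^k$. Every volume-preserving homeomorphism of $\Omega$ is $1$-regular. The map may depend on $N$, but not on the sample.

**Tree.** We apply the batch algorithm of [15] to the keys of the data points. It selects the axis along which the keys have the largest range, stores the median key at a vertex, and recurses on both sides. Each vertex has a closed rectangular *cell*. The rectangles of the final partition of $[0,1]^k$ are the *buckets*.

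**Cost.** Let $n_l$ be the number of buckets that meet $\varphi(\mathcal B(q,d_m)\cap\Omega)$, and let $n_v$ be the number of vertices whose cells meet this set. Then $n_l\le 2n_v$.

Counting the buckets that meet the ball is the basis of the analyses in [5, 15]. A search that discards a cell only when it misses the image of the current ball must examine all of them. Our upper bounds concern these counts only. They do not cover the time to evaluate $\varphi$ or to test intersections, or the extra visits caused by a weaker pruning test.

### 3.2 Reduction to covering numbers

Let $\operatorname{cov}(E,h)$ be the least number of open axis-parallel cubes of side $h$ that cover $E$. Define

$$\Gamma_\varphi(\varepsilon,h)=\int_{\Omega_0}\operatorname{cov}\big(\varphi(\mathcal B(q,\varepsilon)),h\big)\,dq,\qquad h_N=\Big(\frac{\log N}{N}\Big)^{1/k}.$$

The next lemma rests on the fact that well-populated cells are nearly cubes. A version of that fact for uniform data and cyclic splitting is [1, Lemma 5].

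**Lemma 1.** *For large $N$ and every $A$-regular $\varphi$,*
$$\mathbb E(n_l)\ge c\,\Gamma_\varphi(cN^{-1/W},h_N),\qquad \mathbb E(n_v)\le C\log N\cdot\Gamma_\varphi(Ch_N^{k/W},h_N),$$
*with constants independent of $\varphi$.*

*Proof.* Let $\mu$ be the law of a key. By the relative Vapnik–Chervonenkis inequalities [3, Section 5.1], with probability at least $1-1/N$ the number $\#R$ of keys inside every axis-parallel box $R$ satisfies
$$\tfrac12N\mu(R)-C_0\log N\le\#R\le2N\mu(R)+C_0\log N.$$
Assume this event, and let $K$ be a large constant.

Consider a cell $R$ with $\#R\ge K\log N$. Then $N\mu(R)\asymp\#R$. A slab occupying a quarter of any side of $R$ has mass at least $\mu(R)/(4A^2)$, so it contains a key. The range along each axis is therefore at least half the corresponding side. Hence the side that is cut is at least half as long as the longest side.

Each child keeps at least a third of the keys, and hence a fixed fraction of the volume. Its new side is thus at least a fixed fraction of the longest side of $R$. By induction from the root, all such cells have bounded aspect ratio.

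Key counts at a given depth differ by at most one. At some depth they all lie between $K\log N$ and $3K\log N$, and the cells at that depth have all sides $\asymp h_N$. Each has $O(\log N)$ ancestors and descendants. Consequently every set $E\subset[0,1]^k$ meets at least $c\operatorname{cov}(E,h_N)$ buckets and at most $C\log N\operatorname{cov}(E,h_N)$ cells.

Now fix $q$. By (1), $d_m\ge cN^{-1/W}$ with probability at least $1/2$, which gives the lower bound. By (1) and a Chernoff bound, $d_m\le Ch_N^{k/W}$ with probability at least $1-1/N$. Since $n_v\le N$, the exceptional events contribute at most $2$ to $\mathbb E(n_v)$. ∎

## 4 Complexity Lower Bounds

Keys must change by a definite amount along a typical horizontal path of bounded length. They must therefore change by about $\varepsilon$ on an average $\varepsilon$-ball. This is the argument behind the Poincaré inequality for vector fields [8], and Gromov uses families of horizontal curves in a similar way [6].

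**Theorem 1.** *Fix an equiregular nonholonomic system and $A\ge1$. There is $c>0$ such that, for all large $N$ and every $A$-regular key map,*
$$\mathbb E(n_l)\ge c\,\frac{N^{1/k-1/W}}{(\log N)^{1/k}}.$$

*Proof.* Take an orthonormal horizontal frame $(Y_i)$ near the center $q_0$ of $\Omega_0$. By Krener's theorem [11], there are indices $i_1,\dots,i_k$ and arbitrarily small positive times $t^0\in\mathbb R^k$ such that
$$\Phi(t,q)=e^{t_kY_{i_k}}\circ\dots\circ e^{t_1Y_{i_1}}(q)$$
has rank $k$ in $t$ at $(t^0,q_0)$. Choose small neighborhoods $T$ of $t^0$ and $V$ of $q_0$. We may assume that all the trajectories stay in $\Omega_0$, and that for each $q\in V$ the map $\Phi(\cdot,q)$ is injective on $T$ with Jacobian bounded away from zero.

For fixed $q$ and uniform $t\in T$, the key $\varphi(\Phi(t,q))$ has density at most $CA$. Its mean distance from any fixed point is thus bounded below, and
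$$\int_T\int_V|\varphi(\Phi(t,q))-\varphi(q)|\,dq\,dt\ge c.$$

For fixed $t$, divide the trajectory into at most $C/\varepsilon$ steps of length at most $\varepsilon$. The starting point of each step depends on $q$ through a diffeomorphism with Jacobian bounded away from zero. The triangle inequality and a change of variables give
$$c\le\frac C\varepsilon\int_{\Omega_0}\operatorname{diam}\varphi(\mathcal B(q,\varepsilon))\,dq.$$

The set $\varphi(\mathcal B(q,\varepsilon))$ is connected, so its covering number is at least its diameter divided by $h\sqrt k$. Hence $\Gamma_\varphi(\varepsilon,h)\ge c\varepsilon/h$, and Lemma 1 completes the proof. ∎

A fixed map can approach this bound only if it is rough.

**Proposition 1.** *Let $k=3$, and let $\varphi$ be a fixed $A$-regular key map that is $\alpha$-Hölder for the Euclidean distance. Then $\mathbb E(n_l)\ge N^{1/2-1/(3\alpha)-o(1)}$.*

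*Proof.* The weights are $(1,1,2)$. Put $\varepsilon=cN^{-1/4}$, $h=h_N$ and $\varrho=ch^{1/\alpha}$. The image of a fixed cube in the interior of $\Omega_0$ has positive volume. That cube therefore contains $ch^{-3}$ points $x_i$ whose keys are $10h$-separated.

The Euclidean ball $U_i$ of radius $\varrho$ about $x_i$ is mapped to within $h$ of $\varphi(x_i)$. Hence $\operatorname{cov}(\varphi(\mathcal B(q,\varepsilon)),h)$ is at least the number of $U_i$ that meet $\mathcal B(q,\varepsilon)$.

By the ball-box theorem, a diameter of $U_i$ perpendicular to the distribution at $x_i$ contains at least $c\varrho/\varepsilon^2$ points that are $3\varepsilon$-separated for $d$. By (1), the queries whose balls meet $U_i$ have volume at least $c\varepsilon^2\varrho$. Thus $\Gamma_\varphi(\varepsilon,h)\ge ch^{-3}\varepsilon^2\varrho$, and Lemma 1 applies. ∎

*Example (Reeds-Shepp vehicle).* No fixed Lipschitz regular key map improves on the exponent $1/6$ of [15]. A fixed regular key map that attains $1/12$ cannot be Hölder of any order above $4/5$.

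## 5 Optimal Keys in Every Dimension

Theorem 1 is tight if the image of a ball is essentially a curve of mean length $O(\varepsilon)$. We arrange this by sending $\Omega$ through a tree, in the spirit of Kaufman's singular map [10]. The tree comes from a standard random partition of a doubling space [7].

**Theorem 2.** *For every equiregular nonholonomic system there is $A$ such that, for each large $N$, some $A$-regular key map satisfies*
$$\mathbb E(n_v)\le C\,N^{1/k-1/W}\log N.$$

*Proof.* Let $h=h_N$, and let $\varepsilon=Ch^{k/W}$ be the radius in the upper bound of Lemma 1. It suffices to achieve $\Gamma_\varphi(\varepsilon,h)\le C\varepsilon/h$.

**Clusters.** Put $\ell_j=2^{-j}$ for $1\le j\le J$, where $\varepsilon\le\ell_J<2\varepsilon$. For each $j$, fix an ordered maximal $\ell_j$-separated subset of $(\Omega,d)$, and independently draw $\rho_j$ uniformly from $[\ell_j,2\ell_j]$. Assign each point of $\Omega$ to the first net point within distance $\rho_j$. This defines a partition $\Pi_j$, whose parts almost surely have boundaries of volume zero.

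For $q\in\Omega_0$, let $\nu_j$ be the number of parts of $\Pi_j$ that meet $\mathcal B(q,2\varepsilon)$. By (1), only boundedly many net points lie within $4\ell_j$ of $q$. If $\nu_j>1$, then $\rho_j$ is within $2\varepsilon$ of the distance from $q$ to one of them. Hence
$$\nu_j\le C,\qquad\Pr(\nu_j>1)\le C\varepsilon/\ell_j. \tag{2}$$

A *cluster of level $j$* is a part of the common refinement of $\Pi_1,\dots,\Pi_j$. The only cluster of level $0$ is $\Omega$. Give the clusters nested subintervals of $[0,1]$, with lengths equal to their volumes, so that each level tiles $[0,1]$.

Fix a measure-preserving $1/k$-Hölder curve $[0,1]\to[0,1]^k$ [12]. For each cluster, mark the image of one point of its interval. Let $S_j(x)$ be the cluster of level $j$ that contains $x$, and let $c_j(x)$ be its mark. By (1),
$$|c_j(x)-c_{j-1}(x)|\le C\ell_j^{W/k}.$$

**A continuous map.** For $0<\beta\le\varepsilon/(J+1)$, define
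$$\psi_j(x)=\min\Big\{1,\Big(\frac{d(x,\Omega\setminus S_j(x))}{\beta}-j\Big)_+\Big\},\qquad F=c_0+\sum_{j=1}^J\psi_j\,(c_j-c_{j-1}).$$
The map $F$ is continuous, because $\psi_j$ vanishes near the boundaries of level $j$. Also, $\psi_{j+1}(x)>0$ implies $\psi_j(x)=1$. Thus $F(x)$ lies on the polygonal path through $c_0,c_1(x),\dots,c_J(x)$.

If all $\nu_j$ equal $1$, then $F$ is constant on $\mathcal B(q,\varepsilon)$. Otherwise let $j$ be the first index with $\nu_j>1$. On this ball $\psi_i=1$ for all $i<j$, so its image lies in at most $\nu_j\cdots\nu_J$ paths of length $O(\ell_j^{W/k})$. Since $\ell_j^{W/k}\ge ch$, in both cases
$$\operatorname{cov}\big(F(\mathcal B(q,\varepsilon)),h\big)\le1+\frac Ch\sum_j\ell_j^{W/k}\,\mathbf 1_{\nu_j>1}\,\nu_j\cdots\nu_J .$$

By (2) and independence, the right side has expectation at most
$$1+\frac{C\varepsilon}h\sum_j\ell_j^{W/k-1}\prod_{i>j}\Big(1+\frac{C\varepsilon}{\ell_i}\Big)\le\frac{C\varepsilon}h .$$
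Here we used $W>k$ and $\sum_i\varepsilon/\ell_i\le2$. We may therefore fix partitions with null boundaries such that $\Gamma_F(\varepsilon,h)\le C\varepsilon/h$ for every allowed $\beta$. Then choose $\beta$ so small that $F=c_J$ outside a set of volume $h^k$.

**The density.** Let $\mu$ be the law of $F(x)$ for uniform $x$. The point $c_J(x)$ can be coupled with a uniform point of $[0,1]^k$ at distance $O(h)$. Put $g=Kh$, with $K$ a large constant. Every cube of side $g$ then has $\mu$-mass at most $Cg^k$, and at least $cg^k$ if its center is in $[0,1]^k$.

Take a smooth $\tilde F$ within $g/10$ of $F$ in each coordinate. Let $\omega$ be the piecewise linear function with $\omega(i)=(-1)^i$ at the integers. For a large integer $L$, set
$$F^*(x)=\tilde F(x)+g\,\big(\omega(Lx_1),\dots,\omega(Lx_k)\big).$$

On each grid cube of side $1/L$, the second term is an affine bijection onto $[-g,g]^k$, and its derivative dominates that of $\tilde F$. So, for large $L$, the map $F^*$ is injective on that cube, with Jacobian of size $\asymp(gL)^k$. For every $x$ in the grid cube, the image contains the cube of side $g$ centered at $F(x)$ and lies in the concentric cube of side $4g$.

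Summing over grid cubes shows that the density of $F^*(x)$ at $y$ lies between
$$cg^{-k}\mu\big(y+[-g/2,g/2]^k\big)\quad\text{and}\quad Cg^{-k}\mu\big(y+[-2g,2g]^k\big).$$
Finally, reflect the values outside $[0,1]^k$ back across its faces. The resulting map $\varphi$ is $A$-regular with $A$ independent of $N$, and $|\varphi-F|=O(h)$. Hence $\Gamma_\varphi(\varepsilon,h)\le C\Gamma_F(\varepsilon,h)$. ∎

## 6 The Twisting Strategy in Dimension Three

The maps of Section 5 need not be injective, and they must be rebuilt as $N$ grows. In dimension three both drawbacks can be removed.

**Theorem 3.** *Consider an equiregular nonholonomic system with $k=3$.*

*(a) For each large $N$, some volume-preserving homeomorphism of $\Omega$ satisfies $\mathbb E(n_v)\le CN^{1/12}\log N$.*

*(b) There is one volume-preserving homeomorphism of $\Omega$ for which both $\mathbb E(n_l)$ and $\mathbb E(n_v)$ equal $N^{1/12+o(1)}$ as $N\to\infty$.*

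*All these maps fix $\partial\Omega$ pointwise.*

Write $n\approx N^{1/12}$. In smooth coordinates a query ball covers about $n\times n$ buckets. We want to divide its mean horizontal area by $n$, while increasing its mean diameter by only a constant factor. The construction has two parts.

1. Two twists in each of many thin boxes concentrate the horizontal area near the vertical edges of the boxes.
2. Two more twists make these edges the images of horizontal helices. The distribution is tangent to the helices, so the concentrated area contributes little.

Iterating piecewise affine volume-preserving perturbations is a familiar device in convex integration [13]. Here we also need to control the number and sizes of the pieces.

### 6.1 Local model

The distribution is a contact structure. Scale a defining form $\theta$ so that $|\theta\wedge d\theta|$ is twice the volume form. Darboux's theorem gives local coordinates with
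$$\theta=dz+x\,dy-y\,dx,$$
and these coordinates preserve volume. Put $X=\partial_x+y\partial_z$, $Y=\partial_y-x\partial_z$ and $Z=\partial_z$. We use the Riemannian metrics
$$g_s=s^{-2}(dx^2+dy^2)+s^{-4}\theta^2 .$$
For $s\le t$, the $g_t$-length of a vector is at most $s/t$ times its $g_s$-length.

The translations and dilations
$$L_\xi(x,y,z)=(\xi_1+x,\ \xi_2+y,\ \xi_3+z+\xi_2x-\xi_1y),\qquad\Delta_s(x,y,z)=(sx,sy,s^2z)$$
are affine. Translations preserve $\theta$, volume and every $g_s$, while $\Delta_s$ is an isometry from $g_t$ to $g_{st}$. A set of bounded $g_s$-diameter that contains $\xi$ thus lies in the image of a fixed Euclidean ball under $L_\xi\Delta_s$. In a compact part of the chart and for small $s$, its $d$-diameter is $O(s)$ by the ball-box theorem.

The images of $[-s,s]^2\times[-t,t]$ under $L_{(2si,\,2sj,\,2tl)}$, for $i,j,l\in\mathbb Z$, tile $\mathbb R^3$. We call these convex sets *$(s,t)$-bricks*.

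*Example (Reeds-Shepp vehicle).* One chart suffices. Take $x=x_1\cos x_3+x_2\sin x_3$, $y=x_3/2$ and $z=-x_1\sin x_3+x_2\cos x_3+xy$. Its Jacobian is constant, and a dilation normalizes it.

### 6.2 Square twists

In coordinates $(\alpha,\beta,t)$, let $\rho=\max(|\alpha|,|\beta|)$. Let $s(\rho,t)$ be continuous and piecewise affine, with $|s|\le2\rho$. The *square twist by $s$* fixes $t$ and moves $(\alpha,\beta)$ counterclockwise by arclength $s$ along the square of half-side $\rho$.

This is a homeomorphism. It preserves volume, since the area element is $d\rho$ times arclength. Where $s=2\rho$, it is a quarter turn.

Once the initial and final sides of the square are specified, the image is a linear function of $(\alpha,\beta,s)$ with bounded coefficients. The twist is therefore piecewise affine on convex polytopes, with boundedly many pieces if $s$ has boundedly many. Each partial derivative of the twist is at most $C(1+|\partial s|)$, where $\partial s$ is the corresponding partial derivative of $s$. Derivative bounds below are meant almost everywhere.

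Let $n$ be a large integer and $\tau=1/n$. On the cube $[-1,1]^3$ with coordinates $(u,v,w)$, put $\lambda_u=n$ if $|u|\ge1-3\tau$, and $\lambda_u=1$ otherwise. Define $\lambda_v,\lambda_w$ likewise, and let $\Lambda=\lambda_u\lambda_v\lambda_w$. The set where $\lambda_u=\lambda_v=n$ consists of four *corner columns*.

**Lemma 2.** *There is a volume-preserving homeomorphism $Q=(Q^1,Q^2,Q^3)$ of $[-1,1]^3$ that fixes the boundary, has boundedly many convex affine pieces, and satisfies*
$$|\partial_uQ|\le C\lambda_u,\qquad|\partial_vQ|\le C\lambda_v,\qquad|\partial_wQ|\le C\lambda_w. \tag{3}$$
*Outside the corner columns, the minor $\mathcal J=\partial(Q^1,Q^2)/\partial(u,v)$ satisfies $|\mathcal J|\le C\Lambda/n$. All bounds are independent of $n$.*

*Proof.* Let $Q=T_2\circ T_1$, where $T_1$ twists the $(v,w)$-planes and $T_2$ twists the $(u,w)$-planes by
$$s_1=\min\{2\rho,\ 2n(1-2\tau-\rho)_+,\ 2n(1-|u|)\},\qquad\rho=\max(|v|,|w|),$$
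$$s_2=\min\{2\rho,\ 2n(1-\tau-\rho)_+,\ 2n(1-|v|)\},\qquad\rho=\max(|u|,|w|).$$
Each twist fixes the boundary and satisfies (3).

If $|u|>1-\tau$, then $Q=T_1$. If $\max(|v|,|w|)>1-2\tau$, then $Q=T_2$. The remaining region is invariant under $T_1$. There $\partial_uT_1=(1,0,0)$, the other two partial derivatives of $T_1$ have no $u$-component, and $\partial_vT_2,\partial_wT_2$ are bounded. The chain rule gives (3).

If $\lambda_w=n$, then $|\mathcal J|\le C\lambda_u\lambda_v=C\Lambda/n$. Suppose instead that $|w|<1-3\tau$. Outside the corner columns, one of the following cases applies.

- **$|v|<1-3\tau$.** If $|u|<1-\tau$, then $T_1$ is a quarter turn, so $Q^2=-w$ and $\mathcal J=0$. If $|u|>1-\tau$, then $Q^1=u$, so $\mathcal J=\partial_vQ^2=O(1)$, while $\Lambda=n$.
- **$|u|<1-3\tau$.** If $|v|<1-\tau$, then $T_1=(u,v',w')$, with $v',w'$ independent of $u$, $|v'|<1-\tau$ and $|w'|\le1-2\tau$. At this point $T_2$ is a quarter turn, so $(Q^1,Q^2)=(-w',v')$ and $\mathcal J=0$. If $|v|>1-\tau$, then $Q^2=v$, so $\mathcal J=\partial_uQ^1=O(1)$, while $\Lambda=n$. ∎

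### 6.3 One stage

Call a compact set $D\subset\mathbb R^3$ *$K$-tame* if, in every $g_1$-ball of radius $3$ and for $0<t\le1$, the points within $g_1$-distance $t$ of $\partial D$ have volume at most $Kt$.

**Lemma 3.** *Let $D$ be $K$-tame, let $n$ be a large integer, and put $\delta=n^{-3}$. There are a volume-preserving homeomorphism $P$ of $\mathbb R^3$, equal to the identity outside $D$, and a locally finite cover of $\mathbb R^3$ by convex polytopes $\sigma$ of $g_\delta$-diameter at most $1$, such that $P$ is affine on each $\sigma$ and the following holds.*

*Let $a_\sigma$ and $b_\sigma$ be the suprema on $\sigma$ of the norms of the derivative $dP$ and of $\wedge^2dP$, measured from $g_\delta$ to $g_1$.*

*(i) $P$ moves points by $g_1$-distance at most $Cn^{-2}$, and $a_\sigma\le Cn^{-2}$.*

*(ii) If $E$ has $g_1$-diameter at most $1$, then, summing over those $\sigma$ for which $P(\sigma)$ meets $E\cap D$,*
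$$\delta^4\sum1\le C,\qquad\delta^4\sum a_\sigma\le Cn^{-3},\qquad\delta^4\sum b_\sigma\le Cn^{-7}.$$

*The constants depend only on $K$.*

The identity map would give $n^{-6}$ in the last sum.

*Proof.* Put $r=n^{-2}$.

**The boxes.** Call the $(r,r/n)$-bricks *boxes*. Each has affine coordinates $(u,v,w)\in[-1,1]^3$, given by $L_\xi(ru,rv,n^{-3}w)$. In them $\theta=n^{-3}dw+n^{-4}(u\,dv-v\,du)$, so
$$g_r\asymp du^2+dv^2+n^2dw^2,\qquad g_1\asymp n^{-4}(du^2+dv^2)+n^{-6}dw^2. \tag{4}$$
These estimates also hold on $[-2,2]^3$. Let $Q$ act by Lemma 2 on every box contained in $D$, and by the identity elsewhere. Then (3) holds in every box.

**The helices.** Put $\kappa=1/100$. Let $(\gamma_1(z),\gamma_2(z))$ run clockwise around $\partial[-\kappa,\kappa]^2$ at speed $1/\kappa$, so that $\gamma_1\gamma_2'-\gamma_2\gamma_1'=-1$.

Let $I$ be a union of intervals $[l,l+1]$ with $l\in\mathbb Z$. On $[-1,1]^2\times\mathbb R$, apply a square twist by $\gamma_1(z)$ centered at $(0,\tfrac14)$, followed by a square twist by $\gamma_2(z)$ centered at $(-\tfrac14,0)$. In both twists, truncate the arclength in absolute value at
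$$\min\big\{(\tfrac18-|\rho-\tfrac14|)_+,\ \operatorname{dist}(z,\mathbb R\setminus I)\big\}.$$

The composition $H_0$ preserves $z$ and is the identity outside $(-1,1)^2\times I$. Where $|x|,|y|\le\kappa$ and $\operatorname{dist}(z,\mathbb R\setminus I)\ge1$, we have
$$H_0=(x+\gamma_1(z),\ y+\gamma_2(z),\ z),\qquad\theta(\partial_zH_0)=x\gamma_2'-y\gamma_1'. \tag{5}$$

Conjugate $H_0$ by $L_\xi\Delta_r$ for each $\xi=((2i+1)r,(2j+1)r,0)$. The resulting columns tile space, and their axes contain the vertical edges of the boxes. In each column, let $I$ consist of those $[l,l+1]$ for which the *block* $L_\xi\Delta_r([-1,1]^2\times[l,l+1])$ lies in $D$.

We obtain a volume-preserving homeomorphism $H$ that is the identity outside $D$. It preserves every block, has boundedly many affine pieces in each, and is uniformly bi-Lipschitz for $g_r$.

The quantity $\theta(\partial_zH)$ is unchanged by the conjugations, so it is bounded. Call a box *interior* if it lies in $D$ at $g_1$-distance at least $C_1r$ from $\partial D$, where $C_1$ is a large constant. By (5),
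$$|\theta(\partial_zH)|\le C/n\quad\text{on the corner columns of interior boxes.} \tag{6}$$

Set $P=Q\circ H^{-1}$. Boxes and blocks have $g_1$-diameter $O(r)$, which proves the displacement bound in (i).

**Derivatives.** At any point, take the $g_\delta$-orthonormal frame $(e_1,e_2,e_3)=(\delta X,\delta Y,\delta^2Z)$, and let $f_i=dH^{-1}(e_i)$. The quantities below are evaluated at the image of that point under $H^{-1}$.

The $g_r$-lengths of $f_1,f_2,f_3$ are $O(n^{-1}),O(n^{-1}),O(n^{-2})$. By (4), the $(u,v,w)$-components of $f_1$ and $f_2$ are $O(n^{-1}),O(n^{-1}),O(n^{-2})$. The bounds for $f_3$ are smaller by a further factor $n$. With (3) and (4), this gives
$$\|dP\|\le Cn^{-3}\max(\lambda_u,\lambda_v,\lambda_w), \tag{7}$$
which completes (i).

In box coordinates, every coefficient of every $f_i\wedge f_j$ is $O(n^{-3})$, except possibly $(du\wedge dv)(f_1,f_2)$. Since $H$ preserves $\mathrm{vol}=dx\wedge dy\wedge\theta$,
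$$(dx\wedge dy)(f_1,f_2)=\mathrm{vol}(f_1,f_2,Z)=\mathrm{vol}(e_1,e_2,\partial_zH)=\delta^2\,\theta(\partial_zH).$$
The exceptional coefficient is therefore $n^{-2}\theta(\partial_zH)$.

By (3) and (4), the wedge of any two partial derivatives of $Q$ has $g_1$-norm $O(n^{-4}\Lambda)$. More precisely, $\partial_uQ\wedge\partial_vQ$ has norm $O(n^{-4}|\mathcal J|+n^{-5}\Lambda)$. Hence
$$\|\wedge^2dP\|\le C\big(n^{-6}|\theta(\partial_zH)|\,|\mathcal J|+n^{-7}\Lambda\big).$$

We always have $|\mathcal J|\le C\Lambda$. In an interior box we gain a factor $n$, from (6) on the corner columns and from Lemma 2 elsewhere. Thus
$$\|\wedge^2dP\|\le\begin{cases}Cn^{-7}\Lambda&\text{in interior boxes,}\\ Cn^{-6}\Lambda&\text{in all boxes.}\end{cases} \tag{8}$$

**Summation.** Tile space by $(c\delta,c^2\delta^2)$-bricks $U$ of $g_\delta$-diameter at most $1$. Each $U$ meets boundedly many blocks, and $H^{-1}(U)$ meets boundedly many boxes. So $U$ splits into boundedly many convex polytopes with nonempty interior on which $P$ is affine. These are the sets $\sigma$.

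Fix a box $R$. The sets $H^{-1}(U)$ that meet $R$ have disjoint interiors and volume $\asymp\delta^4$. By (4), they have diameter $O(1/n)$ in the coordinates of $R$. Those that meet the part of $R$ where $j$ specified factors of $\Lambda$ equal $n$ therefore have total volume $O(n^{-j}\operatorname{vol}R)$. It follows that
$$\delta^4\sum_{U:\,H^{-1}(U)\cap R\ne\emptyset}\ \sup_{H^{-1}(U)\cap R}\Lambda\le C\operatorname{vol}R. \tag{9}$$

The boxes relevant to (ii) lie within $g_1$-distance $O(r)$ of $E\cap D$, so their total volume is $O(1)$. Those that are not interior lie within $O(r)$ of $\partial D$, so their total volume is $O(n^{-2})$ by tameness. Sum (9) over the relevant boxes, and use $\Lambda\ge1$, (7) and (8). The three sums in (ii) are $O(1)$, $O(n^{-3})$ and $O(n^{-7}+n^{-2}n^{-6})$. ∎

### 6.4 Composing the stages

Cut $\Omega$ into finitely many closed cubes, each inside a chart of Section 6.1. Let $D$ be the image of one of them.

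**Lemma 4.** *There is $K$ such that $\Delta_\varepsilon^{-1}D$ is $K$-tame for all $0<\varepsilon\le1$.*

*Proof.* For $\varepsilon$ bounded below, this is the usual volume estimate near compact smooth surfaces. Let $\varepsilon$ be small. Each face of $D$ lies in the zero set of a smooth function $f$ with $df\ne0$. For $\xi$ on the face, consider $G=f\circ L_\xi\circ\Delta_\varepsilon$ on a fixed large Euclidean ball. Then
$$\nabla G(0)=(\varepsilon Xf,\ \varepsilon Yf,\ \varepsilon^2Zf)(\xi).$$
The second derivatives of $G$ are $O(\varepsilon^2)$, and those involving $z$ are $O(\varepsilon^3)$. Put $\eta=|\nabla G(0)|\ge c\varepsilon^2$. Then $|\nabla G|\le C\eta$ on the ball.

If $\max(|Xf|,|Yf|)(\xi)$ exceeds a large constant times $\varepsilon$, then one of $|\partial_xG|,|\partial_yG|$ is at least $c\eta$ throughout the ball. Otherwise $|Zf(\xi)|\ge c$ and $\eta=O(\varepsilon^2)$, so $|\partial_zG|\ge c\eta$ throughout. Points within distance $t$ of the zero set satisfy $|G|\le C\eta t$. By Fubini's theorem, they have volume $O(t)$. ∎

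*Proof of Theorem 3.* Given large integers $n_1,n_2,\dots$, put
$$M_j=n_1\cdots n_j,\qquad\varepsilon_j=M_j^{-3},\qquad\varepsilon_0=1.$$
Apply Lemma 3 to $\Delta_{\varepsilon_{j-1}}^{-1}D$ with $n=n_j$, and conjugate by $\Delta_{\varepsilon_{j-1}}$. This gives a map $P_j$ that preserves $D$. Its pieces have $g_{\varepsilon_j}$-diameter at most $1$, and $a_\sigma,b_\sigma$ are now norms from $g_{\varepsilon_j}$ to $g_{\varepsilon_{j-1}}$. Let $\varphi_j=P_1\circ\dots\circ P_j$.

**Counting.** A *chain* is a sequence $(\sigma_1,\dots,\sigma_j)$, where $\sigma_i$ is a piece of $P_i$ and $P_i(\sigma_i)$ meets $\sigma_{i-1}\cap D$. Here $\sigma_0=D$. To a chain we associate $a=\prod_i a_{\sigma_i}$, $b=\prod_i b_{\sigma_i}$ and
$$S=\{\xi\in\sigma_j\cap D:\ P_{i+1}\circ\dots\circ P_j(\xi)\in\sigma_i\text{ for }1\le i<j\}.$$

The sets $S$ cover $D$, and $\varphi_j$ agrees on each with an affine map. Apply Lemma 3(ii) successively to $\sigma_j,\dots,\sigma_1$. At the last step, cover $D$ by boundedly many sets of unit diameter. Summing over chains gives
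$$\varepsilon_j^4\sum1\le C^j,\qquad\varepsilon_j^4\sum a\le C^jM_j^{-3},\qquad\varepsilon_j^4\sum b\le C^jM_j^{-7}.$$

If $\xi\in S$, then $S$ lies in the image of a fixed Euclidean ball under $L_\xi\Delta_{\varepsilon_j}$. On $D$, the metric $g_1$ is comparable to the Euclidean one. Hence $\varphi_j(S)$ lies in an ellipsoid whose semiaxes $l_1\ge l_2\ge l_3$ satisfy
$$l_1\le Ca,\qquad l_1l_2\le Cb,\qquad l_1l_2l_3\le C\varepsilon_j^4=CM_j^{-12}.$$
Such an ellipsoid is covered by $C\prod_i(1+l_i/h)$ cubes of side $h$. With $h=M_j^{-4}$ we obtain
$$\varepsilon_j^4\sum\operatorname{cov}\big(\varphi_j(S),M_j^{-4}\big)\le C\varepsilon_j^4\sum\big(1+aM_j^4+bM_j^8\big)\le C^jM_j .$$

Carry out this construction in each cube of the subdivision of $\Omega$. The maps fix the boundaries of the cubes, so they combine into a volume-preserving homeomorphism of $\Omega$, again denoted $\varphi_j$. The charts change covering numbers by bounded factors.

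Each $S$ has $d$-diameter $O(\varepsilon_j)$. For a constant $R$, the queries $q$ for which $\mathcal B(q,R\varepsilon_j)$ meets $S$ thus have volume at most $C_R\varepsilon_j^4$, by (1). Therefore
$$\Gamma_{\varphi_j}(R\varepsilon_j,M_j^{-4})\le C_R\,C^jM_j. \tag{10}$$

**Part (a).** Take $j=1$ and $n_1=\lfloor(N/\log N)^{1/12}\rfloor$. Then $M_1^{-4}\asymp h_N$ and $\varepsilon_1\asymp h_N^{3/4}$. The claim follows from (10) and Lemma 1.

**Part (b).** Take $n_j=n_0+j$, with $n_0$ so large that both bounds in Lemma 3(i) are at most $1/2$. In each chart, $\varphi_j$ is then $2^{-j}$-Lipschitz from $g_{\varepsilon_j}$ to $g_1$. Also, $P_{j+1}$ moves points by at most $1/2$ in $g_{\varepsilon_j}$.

The uniform $g_1$-distance between $\varphi_{j+1}$ and $\varphi_j$ is thus at most $2^{-j}$, and the distance between their inverses is at most $\varepsilon_j$. Both sequences converge uniformly. Their limits are mutually inverse, so $\varphi=\lim\varphi_j$ is a volume-preserving homeomorphism that fixes $\partial\Omega$.

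The map $\varphi_j^{-1}\circ\varphi=\lim_iP_{j+1}\circ\dots\circ P_i$ moves points by at most $\sum_{i\ge j}\varepsilon_i/(2\varepsilon_j)\le1$ in $g_{\varepsilon_j}$. Hence
$$\varphi(\mathcal B(q,R\varepsilon_j))\subset\varphi_j\big(\mathcal B(q,(R+C)\varepsilon_j)\big),$$
and (10) also holds with $\varphi$ in place of $\varphi_j$.

Given $N$, choose $j$ with $M_j\le(N/\log N)^{1/12}<M_{j+1}$. Then $h_N^{3/4}\le\varepsilon_j$ and $h_N\ge M_j^{-4}n_{j+1}^{-4}$. Refining the covering cubes to side $h_N$ and applying Lemma 1 gives
$$\mathbb E(n_v)\le C^j\,n_{j+1}^{12}\,M_j\log N.$$
Since $j!\le M_j\le N^{1/12}$, we have $j=o(\log N)$, and the right side is at most $N^{1/12+o(1)}$. Theorem 1 and $n_l\le2n_v$ complete the proof. ∎

## 7 Conclusion

The exponent $p$ of [15] depends on the coordinates as well as on the system. For equiregular systems and continuous keys with density bounded above and below, exactly $1/k-1/W$ of it is unavoidable. For the Reeds-Shepp vehicle this is half of $p$, and four layers of square twists attain it at any given large database size.

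Two questions remain. We do not know whether a single homeomorphism attains $1/k-1/W$ when $k>3$. We have also counted only the cells that meet the query ball, and have not tested whether the smaller count outweighs the cost of the more complicated keys at practical values of $N$.

## References

1. M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.
2. J. L. Bentley. Multidimensional binary search trees used for associative searching. *Commun. ACM* 18, 1975.
3. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
4. P. Chanzy, L. Devroye and C. Zamora-Cura. Analysis of range search for random k-d trees. *Acta Informatica* 37, 2001.
5. J. H. Friedman, J. L. Bentley and R. A. Finkel. An algorithm for finding best matches in logarithmic expected time. *ACM Trans. Math. Softw.* 3, 1977.
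6. M. Gromov. Carnot-Carathéodory spaces seen from within. In *Sub-Riemannian Geometry*, Birkhäuser, 1996.
7. A. Gupta, R. Krauthgamer and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 2003.
8. D. Jerison. The Poincaré inequality for vector fields satisfying Hörmander's condition. *Duke Math. J.* 53, 1986.
9. D. R. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. *STOC*, 2002.
10. R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.* 14, 1979.
11. A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.
12. S. C. Milne. Peano curves and smoothness of functions. *Adv. Math.* 35, 1980.
13. S. Müller and V. Šverák. Convex integration with constraints and applications to phase transitions and partial differential equations. *J. Eur. Math. Soc.* 1, 1999.
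14. A. Nagel, E. M. Stein and S. Wainger. Balls and metrics defined by vector fields I: basic properties. *Acta Math.* 155, 1985.
15. V. Varricchio, B. Paden, D. Yershov and E. Frazzoli. Efficient nearest-neighbor search for dynamical systems with nonholonomic constraints. arXiv:1709.07610, 2017.
16. S. Wenger and R. Young. Constructing Hölder maps to Carnot groups. arXiv:1810.02700, 2018.
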